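# An Elementary Proof of the Condition Number Bounds for the Kriging Likelihood, and Their Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Zimmermann (2010) states that, for nondegenerate data and small hyperparameters, the objective of maximum likelihood Kriging lies between two constant multiples of the condition number of the correlation matrix. We derive these bounds from one explicit inequality for a fixed matrix, whose proof needs only the Cauchy–Schwarz inequality and the eigenvalues of $2\times2$ submatrices. Under weaker hypotheses than the original ones, the bounds follow for equal hyperparameters. If the correlation matrix is differentiable at the origin, they also follow for hyperparameters with bounded ratios, and for all small hyperparameters when the nondegeneracy condition holds along each coordinate axis. This last requirement is necessary whenever no partial derivative of the matrix vanishes at the origin. In particular, the unrestricted statement printed in 2010 is false, as an example with three sample sites confirms.

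## 1. Introduction

Kriging interpolates sampled data by means of a Gaussian process whose correlation function depends on a vector $\theta$ of hyperparameters. These are usually fitted by maximum likelihood. As $\theta\to0$, the correlation matrix $R(\theta)$ tends to the singular matrix of all ones, so it matters whether the likelihood keeps the optimizer away from this limit. Zimmermann [1, Theorem 3.1] addressed the question by enclosing the objective between two multiples of $\operatorname{cond}(R(\theta))$. His argument extends eigenvector derivatives to the singular limit, establishes the convergence of the regression coefficients, and distinguishes cases according to the spectral coordinates of the limiting residual.

The same limit has been studied from other angles. Berger et al. [2] expand isotropic correlation matrices about the matrix of ones, assuming a nonsingular leading term. Muré [3] observes that this assumption usually fails for smooth kernels, and treats them by restricting $R$ to the orthogonal complement of the regression space. Gu et al. [4, Section 3.3] give tail rates of the profile likelihood for product correlations, assuming a nonsingular leading term in each coordinate. Apart from [1], theirs is the work closest to this paper. Barthelmé and Usevich [5] determine eigenvalue asymptotics of kernel matrices in the limit. For Sobolev kernels, Karvonen and Oates [6] identify the data for which the estimated lengthscale is infinite. Scott [7] reports likelihood optima that are too ill-conditioned for double precision. We know of no proof of the condition number bounds other than the one in [1].

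In this paper, the bounds are obtained without following any eigenvector or residual to the limit. The key observation is that *if a correlation matrix has nonnegative entries, then each entry differs from one by at most the second largest eigenvalue*. It yields an explicit inequality, from which the theorem for equal hyperparameters follows at once.

For several independent hyperparameters, the printed statement cannot be proved, because it is false. The argument in [1] reduces to the ray $\theta_1=\dots=\theta_d$, and this reduction is invalid. We prove the statement on that ray under weaker hypotheses than those of [1]. For models that are differentiable at the origin with nonzero partial derivatives, we prove the unrestricted statement in every instance in which it is true.

Section 2 fixes the setting, and Section 3 contains the theorem and its proof. Section 4 shows that the restriction is unavoidable. The appendix checks the hypotheses for two standard models.

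## 2. Kriging in Brief

Let $x^1,\dots,x^n\in\mathbb R^d$, $n\ge2$, be distinct sample sites with response vector $Y\in\mathbb R^n$. We write $\mathbf 1$ for a vector of ones and $\|\cdot\|$ for the Euclidean norm. As in [1], the regression design matrix $F$ has full column rank and first column $\mathbf 1$, and the hyperparameters range over $P:=(0,\infty)^d$. For $\theta\in P$, the correlation matrix $R(\theta)=(r_{ij})$ is symmetric and positive definite with unit diagonal, and

$$R(\theta)\longrightarrow\mathbf 1\mathbf 1^T\qquad\text{as }\theta\to0.\tag{2.1}$$

Hence its eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ tend to $n,0,\dots,0$. We put

$$\operatorname{cond}(R):=\frac{\lambda_1}{\lambda_n},\qquad\rho:=\frac{\lambda_2}{\lambda_n}.$$

The regression coefficients, the residual and the estimated variance are

$$\beta=(F^TR^{-1}F)^{-1}F^TR^{-1}Y,\qquad\Sigma=Y-F\beta,\qquad\sigma^2=\frac1n\Sigma^TR^{-1}\Sigma.\tag{2.2}$$

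Maximizing the likelihood amounts to minimizing

$$\mathrm{ML}(\theta):=\bigl(\sigma^2(\theta)\bigr)^n\det R(\theta).$$

We say that the *sandwich bounds hold on* $\Theta\subseteq P$ if there are $c_1,c_2,\varepsilon>0$ such that

$$c_1\operatorname{cond}(R(\theta))\le\mathrm{ML}(\theta)\le c_2\operatorname{cond}(R(\theta))\qquad\text{for all }\theta\in\Theta,\ \|\theta\|\le\varepsilon.\tag{2.3}$$

Theorem 3.1 of [1] asserts that $\operatorname{cond}(R(\theta))\to\infty$ as $\theta\to0$, and that (2.3) holds with no restriction on the direction of $\theta$. It assumes three conditions:

1. the eigenvalues of $R(\theta)$ are simple for small $\theta$;
2. for $j=2,\dots,n$, the derivative $\lambda_j'(0):=\lim_{\tau\downarrow0}\lambda_j(\tau\mathbf 1)/\tau$ exists and is nonzero;
3. the limit $\Sigma(0)$ of the residual lies neither in $\operatorname{span}\{\mathbf 1\}$ nor in $\mathbf 1^\perp$.

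Condition 3 implies $Y\notin\operatorname{range}F$, since otherwise $\Sigma$ vanishes identically.

Condition 2 concerns a single ray. To leave that ray, [1] appeals to differentiability in $\theta$. We make such an assumption explicit and call $R$ *differentiable at the origin* if there are symmetric matrices $A_k$ with

$$R(\theta)=\mathbf 1\mathbf 1^T+\sum_{k=1}^d\theta_kA_k+o(\|\theta\|)\qquad\text{as }\theta\to0\text{ in }P.\tag{2.4}$$

In that case, we fix a matrix $U$ whose columns form an orthonormal basis of $\mathbf 1^\perp$, and set

$$B_k:=U^TA_kU,\qquad B(\theta):=\sum_k\theta_kB_k.$$

We use the Courant–Fischer formula [8]: the $j$th largest eigenvalue of a real symmetric matrix $M$ equals

$$\max_{\dim S=j}\ \min_{0\ne v\in S}\frac{v^TMv}{\|v\|^2}.\tag{2.5}$$

## 3. The Likelihood and the Condition Number—Part I: The Bounds

**Theorem 3.1.** *In the setting of Section 2, suppose that condition 2 holds and that $Y\notin\operatorname{range}F$. Then $\operatorname{cond}(R(\theta))\to\infty$ as $\theta\to0$, and the sandwich bounds hold*

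(a) *on the ray $\{\tau\mathbf 1:\tau>0\}$, which is all of $P$ if $d=1$.*

*If $R$ is differentiable at the origin, they also hold*

(b) *on the cone $\{\theta\in P:\max_k\theta_k\le K\min_k\theta_k\}$, for every $K\ge1$;*

(c) *on all of $P$, provided that every $B_k$ is positive definite.*

*Remark 3.2.* (1) Condition 1, the existence of $\Sigma(0)$ and the requirement $\Sigma(0)\notin\mathbf 1^\perp$ are not needed. The assumption $Y\notin\operatorname{range}F$ is necessary, since otherwise $\mathrm{ML}\equiv0$.

(2) By Lemma 3.4 below, condition 2 says, for differentiable $R$, that $B(\mathbf 1)$ is positive definite. The proviso in (c) is the same condition for each coordinate axis, and it resembles [4, Assumption 3.2]. Its necessity is the subject of Proposition 4.2.

The proof uses two lemmata. The first replaces the whole argument of [1] and suffices for part (a). The second is a standard perturbation estimate, needed only to leave the ray.

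**Lemma 3.3.** *Let $R$ be positive definite with unit diagonal and nonnegative entries, and let $\delta:=\operatorname{dist}(Y,\operatorname{range}F)>0$. Then*

$$\left(\frac{\delta^2}{n^2\rho}\right)^n\operatorname{cond}(R)\le\mathrm{ML}\le\left(\frac{\delta^2}{n}\right)^n\rho^{\,n-1}\operatorname{cond}(R).\tag{3.1}$$

*Proof.* Let $V:=\ker F^T\subseteq\mathbf 1^\perp$. For $v\in V$, the Cauchy–Schwarz inequality gives $(v^TY)^2=(v^T\Sigma)^2\le(v^TRv)\,n\sigma^2$. Equality holds for $v=R^{-1}\Sigma\neq0$, which lies in $V$ by (2.2). Thus

$$n\sigma^2=\max_{0\ne v\in V}\frac{(v^TY)^2}{v^TRv},\qquad\text{while}\qquad\delta^2=\max_{0\ne v\in V}\frac{(v^TY)^2}{\|v\|^2}.\tag{3.2}$$

For $i\ne j$, the principal submatrix of $R$ with indices $i,j$ has smallest eigenvalue $1-r_{ij}$. Taking $S=\operatorname{span}\{e_i,e_j\}$ in (2.5) gives $0\le1-r_{ij}\le\lambda_2$. Consequently, for $v\perp\mathbf 1$,

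$$\lambda_n\|v\|^2\le v^TRv=-\sum_{i,j}(1-r_{ij})v_iv_j\le\lambda_2\Bigl(\sum_i|v_i|\Bigr)^2\le n\lambda_2\|v\|^2.$$

Inserting this in (3.2), we find

$$\frac{\delta^2}{n^2\lambda_2}\le\sigma^2\le\frac{\delta^2}{n\lambda_n}.$$

Take $n$th powers and multiply by $\lambda_1\lambda_n^{n-1}\le\det R\le\lambda_1\lambda_2^{n-1}$. □

The first formula in (3.2) is a variational form of the classical representation of the residual sum of squares by error contrasts [9], which is also used in [3].

**Lemma 3.4.** *Assume (2.4), and let $\mu_2(\theta)\ge\dots\ge\mu_n(\theta)$ be the eigenvalues of $B(\theta)$. Then*

$$\lambda_j(\theta)=\mu_j(\theta)+o(\|\theta\|),\qquad j=2,\dots,n.\tag{3.3}$$

*Proof.* Put $t=\|\theta\|$. In the orthonormal basis $(\mathbf 1/\sqrt n,U)$, the matrix $R$ becomes

$$\begin{pmatrix}\alpha&b^T\\ b&C\end{pmatrix}=L\begin{pmatrix}\alpha&0\\0&C-bb^T/\alpha\end{pmatrix}L^T,\qquad L=\begin{pmatrix}1&0\\ b/\alpha&I\end{pmatrix},$$

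where $\alpha=n+O(t)$, $b=O(t)$ and $C=B(\theta)+o(t)$. Since $L=I+O(t)$, formula (2.5) shows that the ordered eigenvalues of $R$ and of the middle factor agree up to factors $1+O(t)$. The lower block of that factor is $B(\theta)+o(t)$. By (2.5) again, its eigenvalues are $\mu_j(\theta)+o(t)$. They are $O(t)$, hence smaller than $\alpha$ for small $t$, and (3.3) follows. □

*Proof of Theorem 3.1.* The condition number diverges because $\lambda_1\to n$ and $\lambda_n\to0$. By (2.1), the entries of $R(\theta)$ are positive for small $\theta$. In view of Lemma 3.3, it remains to show that $\rho$ is bounded near the origin on the set in question.

In case (a), condition 2 gives $\rho(\tau\mathbf 1)\to\lambda_2'(0)/\lambda_n'(0)<\infty$.

In cases (b) and (c), we have $\mu_2(\theta)=O(\|\theta\|)$. By (3.3), it therefore suffices that $\mu_n(\theta)\ge c\|\theta\|$ for some $c>0$. This is immediate if every $B_k$ is positive definite, which proves (c).

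For (b), note that $\mu_n(u)=\lim_{\tau\downarrow0}\lambda_n(\tau u)/\tau\ge0$ for all $u\in P$. Letting $u\to e_k$ shows that each $B_k$ is positive semidefinite. On the cone, it follows that

$$\mu_n(\theta)\ge\mu_n(\mathbf 1)\min_k\theta_k\ge\frac{\lambda_n'(0)}{K\sqrt d}\,\|\theta\|.\qquad\square$$

*Remark 3.5.* Lemma 3.3 gives the sandwich bounds on any set on which $\rho$ is bounded near the origin, with no smoothness assumption. The claim in [1, Lemma 3.3] would make $P$ such a set, but it is verified there only along $\tau\mathbf 1$. By (3.3), the limit of $\rho$ along $\tau u$ is $\mu_2(u)/\mu_n(u)$, which may be unbounded as $u$ approaches the boundary of $P$.

## 4. The Likelihood and the Condition Number—Part II: Where the Bounds Fail

The proof of Theorem 3.1 does not depend on this section. We write $f\asymp g$ if $f/g$ stays between two positive constants in the limit considered.

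**Observation 4.1.** *Take the Gaussian model $r_{ij}=\exp(-\sum_k\theta_k|x_k^i-x_k^j|^2)$ of [1, (2.14)], with*

$$x^1=(1,0),\quad x^2=(0,0),\quad x^3=(0,1),\qquad Y=(1,0,0)^T,\qquad F=\mathbf 1.$$

*Then conditions 1–3 hold, but each of the two inequalities in (2.3) fails on $P$.*

*Proof.* With $a=e^{-\theta_1}$ and $b=e^{-\theta_2}$, we have $r_{12}=a$, $r_{23}=b$ and $r_{13}=ab$. If a random vector $\xi$ has covariance $R$, then $\xi_2$, $\xi_1-a\xi_2$ and $\xi_3-b\xi_2$ are uncorrelated, with variances $1$, $1-a^2$ and $1-b^2$. Hence

$$\det R=(1-a^2)(1-b^2),\qquad w^TR^{-1}w=w_2^2+\frac{(w_1-aw_2)^2}{1-a^2}+\frac{(w_3-bw_2)^2}{1-b^2}.\tag{4.1}$$

The matrix $R^{-1}$ is tridiagonal with nonzero entries next to the diagonal. For a given eigenvalue, an eigenvector is thus determined by its first entry, and condition 1 holds.

For $\theta=\tau\mathbf 1$, the vector $(1,0,-1)^T$ is an eigenvector of $R$ with eigenvalue $1-a^2\sim2\tau$. Since $\lambda_1\to3$ and $\det R\sim4\tau^2$, the remaining eigenvalue is asymptotic to $2\tau/3$. This is condition 2.

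As $\theta\to0$ in $P$, (4.1) gives

$$\mathbf 1^TR^{-1}\mathbf 1=1+\frac{1-a}{1+a}+\frac{1-b}{1+b}\to1,\qquad\mathbf 1^TR^{-1}Y=\frac1{1+a}\to\frac12.$$

So $\beta\to\frac12$ and $\Sigma(0)=\frac12(1,-1,-1)^T$, which satisfies condition 3.

Finally, $3\sigma^2=Y^TR^{-1}Y-\beta\,\mathbf 1^TR^{-1}Y=(1-a^2)^{-1}+O(1)$. Therefore

$$\mathrm{ML}(\theta)\asymp\frac{\theta_2}{\theta_1^2},\qquad\operatorname{cond}(R(\theta))\asymp\operatorname{tr}R^{-1}\asymp\frac1{\min(\theta_1,\theta_2)}.$$

Along $\theta=(t^2,t)$, these quantities have orders $t^{-3}$ and $t^{-2}$, so the upper bound fails. Along $\theta=(t,t^3)$, they have orders $t$ and $t^{-3}$, so the lower bound fails. □

On the second curve, $\mathrm{ML}$ tends to its infimum $0$ while the condition number diverges. Conditions 1–3 alone therefore do not prevent likelihood training from producing arbitrarily ill-conditioned matrices.

The failure of (2.3) is not peculiar to this example.

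**Proposition 4.2.** *Assume condition 2, $Y\notin\operatorname{range}F$ and (2.4). If, for some $k$, the matrix $A_k$ is nonzero and $B_k$ is not positive definite, then the sandwich bounds do not hold on $P$. Hence, when all $A_k$ are nonzero, the proviso in Theorem 3.1(c) is necessary and sufficient.*

*Proof.* The proof of Theorem 3.1 shows that $B_k$ is positive semidefinite and $B(\mathbf 1)$ is positive definite. Since $A_k$ has zero diagonal, $(e_i-e_j)^TA_k(e_i-e_j)=-2(A_k)_{ij}$, and so $B_k\ne0$. Thus $m:=\dim\ker B_k$ satisfies $1\le m\le n-2$.

Let $\theta=\tau(e_k+s\mathbf 1)$ with $s\downarrow0$. Choose $\tau=\tau(s)>0$ tending to zero so fast that the remainders in (2.4) and (3.3) are $o(\tau s)$. As a quadratic form, $B(\theta)=\tau(B_k+sB(\mathbf 1))$ lies between two positive constant multiples of $\tau(B_k+sI)$. By (2.5) and (3.3), the last $m$ of the eigenvalues $\lambda_2,\dots,\lambda_n$ have order $\tau s$, and the others have order $\tau$. By (2.4) and (3.2),

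$$\sigma^2\asymp\frac{q(s)}{\tau},\qquad q(s):=\max_{0\ne v\in V}\frac{(v^TY)^2}{v^TA_kv+s\|v\|^2}.$$

It follows that

$$\frac{\mathrm{ML}}{\operatorname{cond}(R)}=(\sigma^2)^n\,\lambda_n\prod_{j=2}^n\lambda_j\asymp q(s)^ns^{m+1}.\tag{4.2}$$

Let $N$ be the null space of the semidefinite form $v^TA_kv$ on $V$. If $Y$ is not orthogonal to $N$, then $q(s)\asymp1/s$, and (4.2) has order $s^{m+1-n}\to\infty$.

Otherwise, $v\mapsto v^TY$ is a nonzero functional on $V/N$, where the form is definite. Then $(v^TY)^2$ is at most a constant times $v^TA_kv$ on $V$, so $q(s)\asymp1$, and (4.2) has order $s^{m+1}\to0$. □

## Appendix

### A. On the Hypotheses for Two Standard Models

The model $r_{ij}=\exp(-\sum_k\theta_k|x_k^i-x_k^j|^\gamma)$ satisfies (2.4) with $(A_k)_{ij}=-|x_k^i-x_k^j|^\gamma$. We use the classical identity

$$-\sum_{i,j}v_iv_j(h_i-h_j)^2=2\Bigl(\sum_iv_ih_i\Bigr)^2,\qquad v\perp\mathbf 1,\ h\in\mathbb R^n.\tag{A.1}$$

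See [3, Section 3] for the corresponding discussion of isotropic models.

*Exponential model* ($\gamma=1$). Let $h_i$ be $1$ if $x_k^i\le t$ and $0$ otherwise. Integrating (A.1) over $t$ gives

$$v^TA_kv=2\int_{\mathbb R}\Bigl(\sum_{i:\,x_k^i\le t}v_i\Bigr)^2dt.$$

If the $k$th coordinates of the sites are distinct, the integral vanishes only for $v=0$. Suppose this holds for every $k$, as in a Latin hypercube design. Then every $B_k$ is positive definite, condition 2 holds by (3.3), and Theorem 3.1(c) gives the sandwich bounds on all of $P$ for each $Y\notin\operatorname{range}F$.

*Gaussian model* ($\gamma=2$). Here (A.1) gives $v^TA_kv=2(\sum_iv_ix_k^i)^2$, so each $B_k$ has rank at most one. Condition 2 holds exactly when the sites are affinely independent, which requires $n\le d+1$. For such sites and $Y\notin\operatorname{range}F$, parts (a) and (b) of Theorem 3.1 apply. If moreover $n\ge3$, Proposition 4.2 shows that the bounds never extend to all of $P$.

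## Nomenclature

| Symbol | Meaning |
|---|---|
| $P$ | Hyperparameter domain $(0,\infty)^d$ |
| $e_i$, $I$ | Standard basis vector, identity matrix |
| $\lambda_j$, $\rho$ | Eigenvalues of $R$ in decreasing order, ratio $\lambda_2/\lambda_n$ |
| $V$, $\delta$ | Kernel of $F^T$, distance from $Y$ to $\operatorname{range}F$ |
| $A_k$, $B_k$ | Partial derivative of $R$ at the origin, its compression to $\mathbf 1^\perp$ |
| $\mu_j(\theta)$ | Eigenvalues of $B(\theta)=\sum_k\theta_kB_k$ |
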